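# A Polylogarithmic-Time Orthogonal Polynomial Transform for Quantum Data Fitting on Complex Points, after Preprocessing into QRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantum algorithm for fitting a polynomial with $n$ coefficients to $m\ge n$ distinct complex data points with arbitrary nonzero weights. A randomized classical preprocessing, independent of the labels, takes $mn\,\mathrm{polylog}(m/\epsilon)$ exact arithmetic operations and stores $m\,\mathrm{polylog}(m/\epsilon)$ bits in a quantum-accessible memory (QRAM). The orthogonal polynomial transform of the data points can then be applied with error $\epsilon$ in quantum time $\mathrm{polylog}(m/\epsilon)$, or classically in time $m\,\mathrm{polylog}(m/\epsilon)$. These bounds do not depend on the Frobenius norm, the condition number, or the positions of the points. Quantum states of the least squares and ridge solutions follow in polylogarithmic time per round of amplitude amplification. The key result is a substitute for the Christoffel–Darboux formula in the plane: the fitting projector has polylogarithmic numerical rank across any annulus of fixed modulus, uniformly in the points, the weights and the degree.

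## I. Introduction

Least squares fitting was among the first applications of the linear system algorithm of Harrow, Hassidim and Lloyd [1]. In the Quantum Data Fitting (QDF) problem of Wiebe, Braun and Lloyd [2], the task is to prepare a state proportional to the optimal fit parameter. Their algorithm needs a sparse design matrix, and the matrices of curve fitting are usually dense.

Li, Wang, Luo and Feng [3] treated non-sparse matrices with a regularization term, building on the binary tree data structure of [4, 5]. For an $N\times N$ matrix with condition number $\kappa$, their runtime is $O(\kappa^2\sqrt N\,\mathrm{polylog}(N)/(\epsilon\log\kappa))$, after a preprocessing that is nearly linear in the number of entries. They asked whether the dependence on $N$ can be made logarithmic. Later algorithms [6, 7] improve the dependence on $\kappa$ and $\epsilon$, but retain a normalization factor that can be as large as $\sqrt N$.

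The condition number is a second obstacle. For polynomial fitting it is often exponential in the degree. The classical remedy is to work with the polynomials that are orthogonal on the data points. On the real line and the unit circle these satisfy short recurrences, which lead to fast algorithms. In [2, 3], however, the data points are complex, and in general no short recurrence exists [8].

In this paper, we overcome both obstacles for polynomial fitting on arbitrary distinct complex points. After a preprocessing that is nearly linear in the number of entries, counted in exact arithmetic, the orthogonal polynomial transform runs in polylogarithmic quantum time with QRAM (Theorem 8). This has two consequences (Theorem 9).

- If the model explains a constant fraction of the squared norm of the labels, the states of the orthogonal coefficients and of the fitted values take polylogarithmic time, whatever the condition number.
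- In the setting of [3], the ridge parameter for a polynomial model takes time $\kappa\,\mathrm{polylog}(N\kappa/\epsilon)$. The remaining factor $\kappa$ comes only from post-selection.

For a general matrix of full column rank, after polynomial-time preprocessing, the transform costs $\sqrt r$ times a polylogarithm. Here $r$ measures how far the model is from being closed under multiplication by $x$. Since $r$ can be of order $N$, we do not settle the question of [3] for all matrices.

*Related Works.* Efficient quantum transforms are known for particular classical families, such as the Hermite, Laguerre, Hahn and Jacobi polynomials [9–11]. They need no QRAM, but rely on the special structure of each family. Non-uniform transforms [12] and block-encodings of displacement-structured or hierarchical matrices [13–15] apply the design matrix itself, so inverting it still costs a factor $\kappa$. Every unitary can be implemented with polylogarithmically many calls to a suitable Boolean oracle [16, 17]. The bounds there give a table of quasi-polynomial size, or a circuit of about $N^3$ gates per call.

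Classically, three-term recurrences give nearly linear-time transforms [18, 19] and quadratic-time orthogonalization [20]. For general complex points, the standard method is the Arnoldi process [21], which takes $O(mn^2)$ operations to build the basis and $O(mn)$ to apply it. To our knowledge, the classical bounds in Lemma 7 and Theorem 8 are also new.

Several of our tools are borrowed. The fact that multiplication by $x$ leaves a polynomial space in only one direction is a standard tool for Christoffel–Darboux kernels [22]. Iteration over nested domains is due to Bebendorf and Hackbusch [23], who used it for elliptic equations. Here a deformation of the weights takes the place of the differential equation. Lemma 5 is a variant of the semi-separated pair decompositions of [24], and Lemma 7 uses determinant-increasing exchanges as in [25].

## II. Regularized Least Squares Fitting with Polynomials

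We are given samples $(x_i,y_i)\in\mathbb C^2$, $i\in[m]$, where the $x_i$ are distinct. The fit functions are $f_j(x)=g(x)x^{j-1}$, $j\in[n]$, with $n\ge2$ and $g_i:=g(x_i)\ne0$. The design matrix is

$$F_{ij}=g_i\,x_i^{\,j-1}.\tag{1}$$

Suitable choices of $g$ cover weighted samples, trigonometric polynomials, and rational functions with a prescribed denominator. For $\gamma>0$, the minimizer of $\|Fw-y\|^2+\gamma\|w\|^2$ is

$$w^*=(F^\dagger F+\gamma I)^{-1}F^\dagger y.\tag{2}$$

For any $F$ of full column rank, which includes (1) when $n\le m$, let $Q=(q_1,\dots,q_n)$ be its Gram–Schmidt orthonormalization. We call $Q^\dagger$ the *transform*. The unregularized fit has orthogonal coefficients $Q^\dagger y$ and fitted values $QQ^\dagger y$. Write $V_k=\mathrm{span}(q_1,\dots,q_k)$. For an interval $J\subseteq[n]$, let $Q_J$ consist of the columns in $J$, and put $P_J=Q_JQ_J^\dagger$.

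Let $X=\mathrm{diag}(x_i)$ and let $r\ge1$ be an integer. A subspace $V\subseteq\mathbb C^m$ has *defect at most $r$* if $\dim(V+XV)\le\dim V+r$. A matrix $F$ has defect at most $r$ if every $V_k$ does. The matrix (1) has defect at most $1$, and every matrix has defect at most $n$.

If $XV\subseteq V+W$ with $\dim W\le r$, then $X^jV\subseteq V+W+\dots+X^{j-1}W$. Since diagonal matrices commute,

$$\dim\big(DV+(X-a)^tDV\big)\le\dim V+rt\tag{3}$$

for every invertible diagonal $D$, every $a\in\mathbb C$ and every integer $t\ge1$.

We write $\|\cdot\|$ for the spectral norm and $1_A$ for the coordinate projector of $A\subseteq[m]$. The precision parameter is $\eta\in(0,1/2)$, and $\tilde O(\cdot)$ hides a fixed power of $\log(m/\eta)$. Classical costs count exact arithmetic operations, comparisons and square roots, with roots of unity available as constants. Quantum time counts gates and coherent reads of classical memory.

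## III. Quantum Singular Value Transformation

The binary trees of [4] store a family of unit vectors in memory nearly linear in the number of nonzero entries. Controlled on its index, any of these vectors can be prepared in time polylogarithmic in the dimensions and the inverse error.

An *$\alpha$-encoding* of $M$ with error $\eta$ is a circuit whose block with all ancillas in $|0\rangle$ is within $\eta$ of $M/\alpha$. Composing encodings multiplies the matrices and the normalizations. We use the following subroutine.

**Theorem 1** (Quantum Singular Value Transformation [26]). *Suppose $M$ has an exact $\alpha$-encoding and $0<\mu\le\alpha$. With $(\alpha/\mu)\,\mathrm{polylog}(\alpha/(\mu\eta))$ uses of it and its inverse, one obtains with error $\eta$:*

*(a) a $2\mu$-encoding of $M$, if $\|M\|\le\mu$;*

*(b) a $2\mu^{-1/2}$-encoding of $M^{-1/2}$, inverted on the range of $M$, if $M\succeq0$ and its nonzero eigenvalues are at least $\mu$;*

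*(c) a $1$-encoding of $M$, if $M$ is a partial isometry and $\mu=1$.*

*The additional gates per use are linear in the number of qubits. An error $\eta'$ in the given encoding adds $O(\sqrt{\eta'})$ per use.*

Call a product $YZ^\dagger$ *compressed* if $Y$ and $Z$ have $\tilde O(r)$ nonzero entries per row and spectral norms $O(\log m)$.

**Lemma 2.** *A compressed matrix with at most $d\le\mathrm{poly}(m)$ rows and columns has an $O(\log^2m)$-encoding with error $\eta$. It runs in time $\tilde O(\sqrt r)$ and uses $\tilde O(rd)$ bits of memory.*

*Proof.* Let $Y$ have at most $p$ nonzero entries per row, and let $\|Y\|\le\mu=O(\log m)$. With a new label $\perp$ and normalizing numbers $c_j,c_i'$, the trees prepare

$$|j\rangle\Big(\sum_i\frac{Y_{ij}}{\mu}|i\rangle+c_j|{\perp}\rangle\Big),\qquad\Big(\sum_{j:\,Y_{ij}\ne0}\frac{|j\rangle}{\sqrt p}+c_i'|{\perp}\rangle\Big)|i\rangle .$$

Their inner product is $Y_{ij}/(\mu\sqrt p)$. Preparing the first state and unpreparing the second is therefore a $\mu\sqrt p$-encoding of $Y$. Theorem 1(a) turns it into a $2\mu$-encoding with $\tilde O(\sqrt p)$ uses. Do the same for $Z$ and compose. ∎

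## IV. Compression of the Fitting Projector

For an integer $t\ge1$, call $A,B\subseteq[m]$ *$t$-separated* if there are $a\in\mathbb C$ and $s>0$ such that

$$|x_i-a|\le s\quad(i\in A),\qquad|x_j-a|\ge4^{1/t}s\quad(j\in B).$$

The annulus between the two sets may contain any number of data points.

**Lemma 3.** *Let $P$ be the orthogonal projector onto a subspace $V$ of defect at most $r$. If $A,B$ are $t$-separated, then $\|1_AP1_B\|_F^2\le2rt$.*

*Proof.* Let $k=\dim V$ and $z_i=\frac12((x_i-a)/s)^t$. Then $|z_i|\le1/2$ on $A$ and $|z_j|\ge2$ on $B$. Define

$$D_0=\mathrm{diag}\big((1+|z_i|^2)^{-1/2}\big),\quad D_1=\mathrm{diag}(z_i)D_0,\quad M=D_0PD_0^\dagger+D_1PD_1^\dagger .$$

The matrix $M$ is positive semidefinite with trace $k$. By (3), its rank is at most $k+rt$. Hence $\|M\|_F^2\ge k^2/(k+rt)\ge k-rt$.

On the other hand, $|M_{ij}|^2=|P_{ij}|^2(1-\chi_{ij})$, where

$$\chi_{ij}=\frac{|z_i-z_j|^2}{(1+|z_i|^2)(1+|z_j|^2)} .$$

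Since $\|P\|_F^2=k$, we obtain

$$\sum_{i,j}|P_{ij}|^2\chi_{ij}\le rt.\tag{4}$$

For $i\in A$ and $j\in B$ we have $\chi_{ij}\ge\sin^2(\arctan2-\arctan\frac12)=9/25$. Each such pair occurs twice in (4), so $\|1_AP1_B\|_F^2\le25rt/18$. ∎

Lemma 3 gives only polynomial decay of the singular values of $1_AP1_B$. However, it holds for every reweighting of $V$, and this uniformity gives much more.

**Theorem 4.** *Under the assumptions of Lemma 3, for every integer $\ell\ge1$ the matrix $1_AP1_B$ is within $4\cdot2^{-\ell}$, in spectral norm, of a matrix of rank at most $32rt\ell^3$.*

*Proof.* For $0\le h\le\ell$, let

$$A_h=\{i:|x_i-a|\le4^{(\ell-h)/(t\ell)}s\}\setminus B .$$

Then $A\subseteq A_\ell\subseteq\dots\subseteq A_0$, and the sets $A_{h+1}$ and $[m]\setminus A_h$ are $t\ell$-separated.

Let $y$ be a unit vector supported on $B$. Put $u=Py\in V$, $v=y-u\in V^\perp$ and $u_h=1_{A_h}u$. Since $y$ vanishes on $A_h$, we also have $u_h=-1_{A_h}v$.

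Fix $h<\ell$ and write $C=[m]\setminus A_h$. For real $\tau$, let $P_\tau$ be the orthogonal projector onto $e^{\tau1_C}V$. We have

$$u_h+e^{-\ell}1_Cu\in e^{-\ell1_C}V,\qquad-u_h+e^{-\ell}1_Cv\in\big(e^{\ell1_C}V\big)^\perp .$$

Thus $\|(I-P_{-\ell})u_h\|\le e^{-\ell}$ and $\|P_\ell u_h\|\le e^{-\ell}$. Setting $K_h=1_{A_{h+1}}(P_{-\ell}-P_\ell)$, we get

$$\|u_{h+1}-K_hu_h\|\le2e^{-\ell}.\tag{5}$$

The matrix $K_h$ does not depend on $y$, and $\|K_h\|\le1$.

Next we bound its Frobenius norm. Differentiating the projector gives

$$\dot P_\tau=(I-P_\tau)1_CP_\tau+P_\tau1_C(I-P_\tau).$$

Since $1_{A_{h+1}}1_C=0$,

$$1_{A_{h+1}}\dot P_\tau=1_{A_{h+1}}P_\tau1_C\,(I-2P_\tau).$$

The last factor is unitary, and $e^{\tau1_C}V$ has defect at most $r$. By Lemma 3, the Frobenius norm of this matrix is at most $\sqrt{2rt\ell}$. Integrating over $[-\ell,\ell]$ yields

$$\|K_h\|_F^2\le8rt\ell^3.\tag{6}$$

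Let $K=K_{\ell-1}\cdots K_0$ and $R=32rt\ell^3$. We may assume $R\le m$. Horn's product inequality, the arithmetic–geometric mean inequality and (6) give

$$\sigma_R(K)\le\prod_{h<\ell}\Big(\prod_{j\le R}\sigma_j(K_h)\Big)^{1/R}\le\prod_{h<\ell}\frac{\|K_h\|_F}{\sqrt R}\le2^{-\ell}.$$

Iterating (5) shows that $1_AP1_B$ is within $2\ell e^{-\ell}\le3\cdot2^{-\ell}$ of $1_AK1_{A_0}P1_B$. Truncating $K$ to rank $R$ completes the proof. ∎

To compress a whole matrix, we cover its off-diagonal entries by separated blocks.

**Lemma 5.** *For any $E\subseteq[m]$, one can find in expected time $\tilde O(|E|)$ a list of $t$-separated pairs $A,B\subseteq E$ with signs, where $t=O(\log m)$, such that:*

*(a) the signed sum of the indicators of the sets $A\times B$ and $B\times A$ is the indicator of $\{(i,j)\in E^2:i\ne j\}$;*

*(b) each index occurs in $O(\log^2m)$ pairs.*

*Proof.* If $|E|\le512$, list all pairs of distinct singletons. Otherwise, we first find a closed disk of radius $s>0$ that contains at least $|E|/512$ points, such that the concentric disk of radius $4s$ contains at most $|E|/2$.

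To do so, center a disk at a random point of $E$, and take the least radius $s$ that captures $|E|/512$ points. Let $s_*>0$ be the least such radius over all centers in the plane. With probability at least $1/512$ our center lies in a fixed optimal disk, and then $s\le2s_*$. In that case the disk of radius $4s$ is covered by $256$ squares of side $s_*$. Each square fits in a disk of radius less than $s_*$, so it contains fewer than $|E|/512$ points. Hence a constant expected number of trials suffices.

Cut the annulus between radii $s$ and $4s$ into $t$ half-open rings of ratio $4^{1/t}$, and choose one uniformly. Let $A$, $C$ and $B$ be the points inside, in and outside this ring. As an identity of indicator functions,

$$E^2=(A\times B)+(B\times A)+(A\cup C)^2+(B\cup C)^2-C^2 .$$

Record $(A,B)$ and recurse on the last three sets, reversing the sign for $C$. This gives (a). Each child has at most $\frac{511}{512}|E|$ points, so the depth is at most $L=\lceil512\ln m\rceil$. Take $t=11L$.

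Fix an index $i$, and examine the sets containing it level by level. Each split passes $i$ to three children with conditional probability at most $1/t$, and to one child otherwise. Before the $k$-th tripling, each level has fewer than $2k$ such sets. Thus $k$ triplings occur with probability at most

$$\binom{2kL}{k}t^{-k}\le(2eL/t)^k\le2^{-k}.$$

Take $k=\lceil\log_2(2m)\rceil$. With probability at least $1/2$, every index lies in $O(kL)$ sets, which gives (b) and the time bound. Restart as soon as this bound is exceeded. ∎

**Lemma 6.** *There is an absolute constant $c$ with the following property. Let $F$ have defect at most $r$, and let $J\subseteq[n]$ be an interval. Let $D,D'$ be diagonal, supported on $E$, with entries in $[0,2m]$, and suppose $M=D'P_JD$ has $\|M\|\le2$. Given the vectors $q_k$, $k\in J$, with error $\eta\le m^{-c}$, one can compute a compressed matrix on $E$ within $m^c\eta$ of $M$, in expected time $\tilde O(r^3|E||J|)$.*

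*Proof.* Use the blocks of Lemma 5, and treat the diagonal entries as $1\times1$ blocks. For each interval $J'\subseteq J$, the matrix $P_{J'}$ is the difference of two projectors onto subspaces of defect at most $r$. By Theorem 4, each block of $D'P_{J'}D$ is within $\eta$ of a matrix of rank $R=\tilde O(r)$.

Fix a block and bisect $J$ recursively. The leaves give rank-one matrices, known with error $\mathrm{poly}(m)\eta$. At an internal node, add the approximations from the two children and truncate to rank $R$. In factored form, this takes two thin QR decompositions and one singular value decomposition of size at most $2R$, computed to accuracy $\eta$.

If the children have errors $\delta_1,\delta_2$, the result has error at most $2(\delta_1+\delta_2)+2\eta$. There are at most $\lceil\log_2n\rceil$ levels and $O(m\log^2m)$ blocks, so the total error is $\mathrm{poly}(m)\eta$. A block $A\times B$ costs $\tilde O(r^3(|A|+|B|)|J|)$, and Lemma 5(b) gives the stated time.

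For $c$ large enough, each final approximation has norm at most $3$. Write it, with its sign, as $Y_bZ_b^\dagger$ where $\|Y_b\|,\|Z_b\|\le2$, and concatenate these factors into $Y$ and $Z$. By Lemma 5(b), each row has $\tilde O(r)$ nonzero entries, and $YY^\dagger=\sum_bY_bY_b^\dagger\preceq O(\log^2m)I$. The same holds for $Z$. ∎

## V. Quantum Data Fitting Algorithm

We first compute the orthogonal polynomials in time nearly linear in the size of $F$. Compression makes each Gram–Schmidt step fast, and exact interpolation stops the errors from accumulating.

**Lemma 7.** *Let $F$ be as in (1), with $n\le m$. In expected time $\tilde O(mn)$ one can compute vectors $\tilde q_k$ such that, with probability at least $1-\eta$, we have $\|\tilde q_k-q_k\|\le\eta$ for all $k\in[n]$.*

*Proof.* We may assume $\eta\le m^{-2c-20}$. At stage $k<n$ we hold $\tilde q_1,\dots,\tilde q_k$ and a set $S$ of $k$ indices. Let $\Pi$ send a vector to the element of $V_k$ that agrees with it on $S$. Fast interpolation, multipoint evaluation and their transposes apply $\Pi$ and $\Pi^\dagger$ exactly in $O(m\log^2m)$ operations [27]. Let $\nu\le1$ be the modulus of the minor of $Q_{[k]}$ on the rows $S$, with $\nu=1$ when $k=0$. A stage has three steps.

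*Step 1: improve $S$.* Apply $\Pi$ to a random sign vector. If coordinate $i$ of the result exceeds $2m$ in modulus, then $|\Pi_{ij}|>2$ for some $j\in S$. Find $j$ by computing row $i$, and replace $j$ by $i$ in $S$. By Cramer's rule, this multiplies $\nu$ by $|\Pi_{ij}|>2$.

If some entry of $\Pi$ exceeds $2m$ in modulus, a test triggers an exchange with probability at least $1/2$. Stop after $O(\log(m/\eta))$ consecutive tests with no exchange. Except with probability $\eta/\mathrm{poly}(m)$ per set tested, we then have $\|\Pi\|\le2m^2$.

*Step 2: compute $\tilde q_{k+1}$.* Let $\omega$ be the normalization of the vector $\big(g_i\prod_{j\in S}(x_i-x_j)\big)_i$, which also takes $O(m\log^2m)$ operations. Write $P=P_{[k]}$. Both $\omega$ and $q_{k+1}$ come from polynomials of degree $k$ with positive leading coefficient, so

$$(I-P)\omega=b\,q_{k+1},\qquad0<b\le1 .$$

Since $\Pi\omega=0$ and $\Pi P=P$, we have $\omega=(I-\Pi)(I-P)\omega$. Hence $b\ge1/(3m^2)$.

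Whenever all vectors of a dyadic interval $J$ become available, compress $P_J$ by Lemma 6. This costs $\tilde O(mn)$ over all stages. A sum of at most $\log_2n+1$ of these matrices gives $\tilde P$ with $\|\tilde P-P\|\le m^{c+1}\eta$, and $\tilde P$ can be applied in time $\tilde O(m)$.

Since $\Pi P\Pi^\dagger=P$, we can write $\Pi\tilde P\Pi^\dagger=P+\Delta$, where $\Delta=P\Delta P$ and $\|\Delta\|\le4m^{c+5}\eta$. Therefore

$$(I-\Pi\tilde P\Pi^\dagger)^2\omega=b\,q_{k+1}+\Delta^2\omega .$$

Let $\tilde q_{k+1}$ be the normalization of this vector. Its error is at most $2\|\Delta\|^2/b\le96m^{2c+12}\eta^2\le\eta$, which maintains the induction.

*Step 3: enlarge $S$.* Add an index $i$ that maximizes $|\omega_i|$. The vector $q_{k+1}-\omega/b$ lies in $V_k$, and $\omega$ vanishes on the old set $S$. So $\nu$ is multiplied by $|\omega_i|/b\ge m^{-1/2}$.

As $\nu\le1$ throughout, there are at most $\frac n2\log_2m$ exchanges in all stages together. This gives the time bound, and a union bound gives the success probability. ∎

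With these lemmas we can factor the entire transform.

**Theorem 8.** *Let $F\in\mathbb C^{m\times n}$ have full column rank and defect at most $r$ with respect to distinct points $x_i\in\mathbb C$. There is a data structure of $\tilde O(rm)$ bits with which:*

*(a) $Q^\dagger$ has a $1$-encoding with error $\eta$ that runs in quantum time $\tilde O(\sqrt r)$, given coherent access to the data structure;*

*(b) a matrix within $\eta$ of $Q^\dagger$, or its adjoint, can be applied classically in time $\tilde O(rm)$.*

*It can be built in expected polynomial time, with success probability at least $1-\eta$. For the polynomial model (1), we have $r=1$, and the construction takes an expected $\tilde O(mn)$ arithmetic operations.*

*Proof.* All intermediate matrices are computed to precision $(\eta/m)^{O(1)}$, which changes only the hidden logarithms. Compute $Q$ by Lemma 7 for the model (1), and by Gram–Schmidt otherwise.

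Bisect $[n]$ recursively to depth $H=\lceil\log_2n\rceil$, letting a singleton have itself as its only child. For each node $J$, choose a diagonal matrix $D_J$ with entries in $[0,2m]$ and support $E_J$, such that

$$\tfrac12I\preceq Q_J^\dagger D_J^2Q_J\preceq2I.\tag{7}$$

There are three cases.

- At the root, take $D_J=I$.
- At a leaf $\{k\}$, keep one largest entry of $q_k$ and rescale it to modulus one.
- Otherwise, draw $s=O(|J|\log(m/\eta))$ independent indices with probabilities $p_i\propto(P_J)_{ii}/|J|+1/m$. Each draw of $i$ adds $1/(sp_i)$ to $(D_J^2)_{ii}$.

In the last case, $Q_J^\dagger D_J^2Q_J$ has mean $I$ and is a sum of independent positive terms of norm $O(|J|/s)$. The matrix Chernoff bound [28] gives (7) at all nodes with probability at least $1-\eta/2$. These choices remain valid when made from the computed approximation of $Q$.

For each depth $d$, define

$$B_d=\bigoplus_{J\text{ at depth }d}D_JQ_J:\ \mathbb C^n\to\bigoplus_{J\text{ at depth }d}\mathbb C^{E_J},\qquad W_d=B_d(B_d^\dagger B_d)^{-1/2}.$$

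The target space has dimension $\tilde O(m)$, and $W_d$ is an isometry. Moreover $W_0=Q$, while $W_H$ is a diagonal matrix of phases, which we store. Setting $T_d=W_{d+1}W_d^\dagger$, we get

$$Q^\dagger=W_H^\dagger\,T_{H-1}\cdots T_0.\tag{8}$$

Put $G_d=B_dB_d^\dagger$ and $M_d=B_{d+1}B_d^\dagger$. Then

$$T_d=G_{d+1}^{-1/2}\,M_d\,G_d^{-1/2},\tag{9}$$

with inverses taken on the ranges. By (7), the nonzero eigenvalues of $G_d$ lie in $[1/2,2]$.

The matrix $G_d$ is block diagonal with blocks $D_JP_JD_J$. The nonzero blocks of $M_d$ are $D_{J'}P_{J'}D_J$, where $J'$ is a child of $J$. All these blocks have norm at most $2$, so Lemma 6 applies with $E=E_J$ or $E=E_J\cup E_{J'}$. Each node has at most two children, so the factors assemble into compressed approximations of $G_d$ and $M_d$.

Over all depths, these occupy $\tilde O(rm)$ bits after rounding. Since $\sum_J|J|=O(n\log n)$, computing them takes $\tilde O(r^3mn)$ operations.

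For (a), encode $G_d$ and $M_d$ by Lemma 2. Theorem 1(b) and (9) give an $O(\log^2m)$-encoding of $T_d$. As $T_d$ is a partial isometry, Theorem 1(c) turns this into a $1$-encoding that runs in time $\tilde O(\sqrt r)$. The product (8) therefore has normalization one, and the costs of its $H$ factors add.

For (b), evaluate (8) and (9) directly. Replace $\lambda^{-1/2}$ by its Taylor polynomial at $\lambda=2$ of degree $O(\log(m/\eta))$. The series converges geometrically on $[1/2,2]$. The value at zero does not contribute, since the row and column spaces of $M_d$ are the ranges of $G_d$ and $G_{d+1}$. ∎

To include regularization, we regard the penalty as $n$ additional samples. Let $\zeta_1,\dots,\zeta_n$ be the $n$-th roots of unity, rotated so as to avoid the $x_i$. The matrix $\Omega_{lj}=\zeta_l^{\,j-1}/\sqrt n$ is unitary, and

$$\hat F=\begin{pmatrix}F\\ \sqrt\gamma\,\Omega\end{pmatrix}$$

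is again of the form (1). Let $\hat Q$ be its orthonormalization. The matrix $\Omega$ is also of the form (1), and is its own orthonormalization.

**Theorem 9.** *Let $F$ be as in (1), let $N=m+n$ and $0<\epsilon<1$, and let $y$ be stored in a binary tree in QRAM. The following states can be prepared with Euclidean error $\epsilon$ in expected time $\rho\,\mathrm{polylog}(N\rho/\epsilon)$:*

*(a) the states proportional to $Q^\dagger y$ and $QQ^\dagger y$, if $n\le m$ and $\rho\ge\|y\|/\|Q^\dagger y\|$;*

*(b) the state proportional to $w^*$ in (2), if $\rho\ge\|y\|/(\sqrt\gamma\,\|w^*\|)$.*

*The preprocessing depends on $F,\rho,\epsilon$, and in (b) on $\gamma$, but not on $y$. It takes an expected $Nn\,\mathrm{polylog}(N\rho/\epsilon)$ arithmetic operations, stores $N\,\mathrm{polylog}(N\rho/\epsilon)$ bits, and succeeds with probability at least $1-\epsilon$.*

> **Algorithm 1: Regularized quantum polynomial fitting**
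>
> **Input:** The tree for $y$, and the data structures of Theorem 8 for $\hat F$ and $\Omega$, with $\eta=\epsilon/(8\rho)$.
>
> **Output:** A state within $\epsilon$ of $|w^*\rangle$.
>
> 1. Prepare the state proportional to $(y,0)\in\mathbb C^{m+n}$, with error $\eta$.
> 2. Apply the encoding of $\hat Q^\dagger$ and then that of $\hat Q$, with separate ancillas.
> 3. Flag the last $n$ coordinates, and apply the encoding of $\Omega^\dagger$ to them.
> 4. Use amplitude amplification [29] to select the flagged branch in which all encoding ancillas are zero.

*Proof.* We treat (b), beginning with correctness. Since $\hat F^\dagger\hat F=F^\dagger F+\gamma I$,

$$\hat Q\hat Q^\dagger\begin{pmatrix}y\\0\end{pmatrix}=\hat F(F^\dagger F+\gamma I)^{-1}F^\dagger y=\begin{pmatrix}Fw^*\\ \sqrt\gamma\,\Omega w^*\end{pmatrix}.$$

Without errors, the selected branch is $\sqrt\gamma\,w^*/\|y\|$, whose norm is at least $1/\rho$. The preparation and the three encodings change this vector by at most $4\eta$. After normalization, the error is at most $8\eta\rho=\epsilon$.

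For the complexity, the selected branch has norm at least $1/(2\rho)$, so an expected $O(\rho)$ rounds suffice. By Theorem 8, each round takes time $\mathrm{polylog}(N/\eta)$. The same theorem gives the preprocessing bounds.

Part (a) follows in the same way, using the encoding of $Q^\dagger$ alone or followed by that of $Q$. ∎

In the setting of [3], $F$ is square and invertible, and $\gamma\in[\|F\|^2/\kappa^2,\|F\|^2]$. Every singular value $\sigma$ then satisfies $\sqrt\gamma\,\sigma/(\sigma^2+\gamma)\ge1/(2\kappa)$. Thus $\rho=2\kappa$ is valid for all nonzero $y$, and Algorithm 1 takes time $\kappa\,\mathrm{polylog}(N\kappa/\epsilon)$.

## VI. Further Discussions and Conclusions

We have shown that, after preprocessing into QRAM, the orthogonal polynomials of any finite weighted set of complex points have a polylogarithmic-time quantum transform. This answers the question of [3] for polynomial models, up to powers of the logarithm and the cost of post-selection. The trees are those of [4]. What changes is their content, which is now a list of sparse factors of the fitting projectors.

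Theorem 8 also applies beyond (1). For polynomials in a fixed number $d$ of variables, ordered by degree and linearly independent on the samples, take $x_i$ to be a generic linear function of the $i$-th sample. Then $r=O(n^{1-1/d})$, and the transform takes time $\tilde O(n^{(d-1)/(2d)})$. Similarly, a Hermitian matrix of bandwidth $r$ with simple spectrum has the form $Q^\dagger XQ$, where $Q$ has defect at most $r$. After preprocessing, it can be diagonalized in quantum time $\tilde O(\sqrt r)$.

Three limitations should be noted. The data structure is static, so a change of the points, or of $\gamma$ in Algorithm 1, requires rebuilding it. The stored numbers have logarithmic length, but we have not bounded the bit complexity of the preprocessing. Finally, we prove no lower bound against classical algorithms that only sample from the solution.

It remains to be seen whether the preprocessing can be reduced to $\tilde O(m)$ operations, and whether every non-sparse matrix admits a polylogarithmic-time transform with polynomial memory.

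## References

[1] A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[2] N. Wiebe, D. Braun, and S. Lloyd, Phys. Rev. Lett. **109**, 050505 (2012).

[3] G. Li, Y. Wang, Y. Luo, and Y. Feng, arXiv:1907.06949 (2019).

[4] I. Kerenidis and A. Prakash, arXiv:1603.08675 (2016).

[5] L. Wossnig, Z. Zhao, and A. Prakash, Phys. Rev. Lett. **120**, 050502 (2018).

[6] S. Chakraborty, A. Gilyén, and S. Jeffery, arXiv:1804.01973 (2018).

[7] S. Chakraborty, A. Morolia, and A. Peduri, Quantum **7**, 988 (2023).

[8] V. Faber and T. Manteuffel, SIAM J. Numer. Anal. **21**, 352 (1984).

[9] S. Jain et al., *Efficient quantum Hermite transform*, in Proc. STOC (2026).

[10] A. Prakash, S. H. Sureshbabu, D. Herman, and S. Chakrabarti, arXiv:2610.03581 (2026).

[11] *Efficient Quantum Hahn and Jacobi Transforms via Clebsch-Gordan Coupling*, arXiv:2612.37284 (2026).

[12] C. Guan and A. Katiyar, arXiv:2609.40277 (2026).

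[13] L.-C. Wan et al., Phys. Rev. A **104**, 062414 (2021).

[14] Q. T. Nguyen, B. T. Kiani, and S. Lloyd, Quantum **6**, 876 (2022).

[15] K. Tang and J. Lai, arXiv:2602.09745 (2026).

[16] OpenAI, *Polynomial-Time Unitary Synthesis from a Boolean Oracle*, preprint, github.com/openai/math (2026).

[17] D. W. Berry, A. S. Rawat, S. Simon, and G. H. Low, arXiv:2612.20543 (2026).

[18] J. R. Driscoll, D. M. Healy, and D. N. Rockmore, SIAM J. Comput. **26**, 1066 (1997).

[19] M. Tygert, Appl. Comput. Harmon. Anal. **28**, 121 (2010).

[20] L. Reichel, SIAM J. Matrix Anal. Appl. **12**, 552 (1991).

[21] P. D. Brubeck, Y. Nakatsukasa, and L. N. Trefethen, SIAM Rev. **63**, 405 (2021).

[22] B. Simon, Duke Math. J. **146**, 305 (2009).

[23] M. Bebendorf and W. Hackbusch, Numer. Math. **95**, 1 (2003).

[24] M. A. Abam and S. Har-Peled, Comput. Geom. **45**, 200 (2012).

[25] M. Gu and S. C. Eisenstat, SIAM J. Sci. Comput. **17**, 848 (1996).

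[26] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in Proc. STOC (2019); arXiv:1806.01838.

[27] A. Bostan, G. Lecerf, and É. Schost, *Tellegen's principle into practice*, in Proc. ISSAC (2003).

[28] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[29] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).
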